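# Kernel Separation and Polynomial Complexity in Minty Variational Inequalities on Star-shaped Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespi, Ginchev and Rocca showed that a solution of the Minty variational inequality in the kernel of a star-shaped set gives the primitive optimization problem several qualitative properties of convex problems. We prove that a basic algorithmic property of convex sets carries over as well. Let $K\subseteq\mathbb R^n$ be a star-shaped Borel set, given by an exact membership oracle, a ball containing $K$ and a ball contained in $K$. No point of $\ker K$ is known, the kernel may be a singleton, and the boundary is arbitrary. We give a randomized algorithm which, for any given point, either finds a point of $K$ within distance $\varepsilon$ or separates the given point from $\ker K$. In the real-number model its cost is polynomial in $n$, in $\log(1/\varepsilon)$ and in the logarithm of the ratio of the radii. Consequently one can compute a feasible point that is, up to $\varepsilon$, as good as every kernel point for a Lipschitz convex objective. If a Lipschitz operator has a Minty solution in $\ker K$, one can compute a feasible point satisfying the Stampacchia inequality, up to $\varepsilon$, against all kernel points. A Lipschitz function that increases along the rays from a kernel point can be globally minimized over $K$ from its values, at a cost polynomial in the logarithm of a known modulus of increase. For polynomials such a modulus is automatic. Deterministic algorithms need exponentially many queries, even for a linear objective.

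**Key words:** increasing along rays functions, membership oracle, Minty variational inequality, separation, star-shaped sets, well-posedness

## 1. Introduction

Given a set $K\subseteq\mathbb R^n$ and a map $F:K\to\mathbb R^n$, the Minty variational inequality (Minty (1967)) asks for a point $x^*\in K$ such that

$$\text{Minty VI}(F,K)\qquad \langle F(y),x^*-y\rangle\le 0,\quad\forall y\in K.$$

When $F$ is the gradient of a function $f$, it is tied to the problem

$$P(f,K)\qquad \min f(x),\quad x\in K.$$

Crespi, Ginchev and Rocca (2005) studied this link when $K$ is star-shaped and $x^*$ belongs to its kernel. They allowed nonsmooth $f$, through the problem Minty VI$(f'_-,K)$, in which the inner product is replaced by the lower Dini derivative $f'_-(y,x^*-y)$. For radially lower semicontinuous $f$ they proved that $x^*\in\ker K$ is a solution exactly when $f$ increases along the rays from $x^*$. They then derived well-posedness properties like those of convex problems.

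We ask whether the analogy extends to computation. A convex function can be minimized over a convex body in polynomial time, given only a membership oracle and balls inside and around the body (Yudin and Nemirovski (1976); Grötschel, Lovász and Schrijver (1988)). Indeed a separating hyperplane can be computed from membership queries, about $n$ of which suffice (Lee, Sidford and Vempala (2018)). These methods depend on convexity, which makes the boundary a graph when seen from the inner ball. A star-shaped set has no such description unless a kernel point is known, and here the kernel may consist of the unknown solution alone.

Earlier work beyond convexity does not cover this situation. Chandrasekaran, Dadush and Vempala (2010) showed that linear optimization over star-shaped bodies is NP-hard. Their sampling algorithm needs an oracle for the kernel, and its cost grows with the ratio $\operatorname{vol}K/\operatorname{vol}\ker K$. Lee and Valiant (2016) minimize measurable star-convex functions in polynomial time, provided the function is finite and bounded on a large ball containing the minimizer. This excludes constraints. Anagnostides, Farina, Sandholm and Zhang (2025) solve Lipschitz variational inequalities with a Minty solution in polynomial time, on convex sets.

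Our main result, Theorem 1, is that membership in $K$ yields separation from $\ker K$ in randomized polynomial time, for every star-shaped Borel set with known inner and outer balls. Theorem 2 turns this into a cutting plane method that evaluates its operator only at feasible points. In particular, for a convex objective one can find a feasible point that is as good as the whole kernel, although neither the minimum over $K$ nor the minimum over $\ker K$ can in general be computed. When the Minty inequality has a solution in the kernel the two minima agree, and $P(f,K)$ is solved.

We also obtain versions of the theorem of Lee and Valiant for functions taking the value $+\infty$ (Corollary 2), and of the theorem of Anagnostides et al. for star-shaped sets (Theorem 3). Theorem 4 solves $P(f,K)$ for uniformly continuous functions with a known modulus of increase along rays. To our knowledge these are the first polynomial bounds for star-shaped feasible sets given by membership alone. We do not claim that the exponents are optimal.

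The proof differentiates a Gaussian smoothing of an indicator function; Gaussian smoothing is also the basic tool of Lee and Valiant. The exact gradient would separate, but $K$ can be exponentially thin, and then the sampling error is too large. We therefore stretch the Gaussian until the error is harmless for all kernel points at once. Progress is measured by a determinant, as in rescaling methods for linear programming (Dunagan and Vempala (2008)).

Throughout, $n\ge2$, $B$ is the closed Euclidean unit ball, and all sets and maps are Borel. We write $Z$ for a standard Gaussian vector and $\varphi$ for the standard normal density on $\mathbb R$. The letters $c,C$ denote positive absolute constants, and $\alpha\in(0,1/2)$ is a failure probability. Oracles are exact. Algorithms use real arithmetic, including square roots, $\exp$ and $\log$, and can draw Gaussian and uniform random numbers. We count oracle calls. In every algorithm below the number of other operations is polynomial in the stated bound.

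## 2. Recession Directions and Gaussian Measures

In this section we pass from kernels to recession directions, and we show how to separate a vector from all the recession directions of an arbitrary set.

DEFINITION 1.

(i) The kernel $\ker K$ is the set of $x\in K$ such that $[x,y]\subseteq K$ for every $y\in K$. The set $K$ is star-shaped if $\ker K\ne\emptyset$.

(ii) The recession cone of $Q\subseteq\mathbb R^d$ is $\operatorname{rec}Q=\{x: Q+tx\subseteq Q,\ \forall t\ge0\}$.

LEMMA 1. *Let $\widehat K=\{(sy,s):y\in K,\ s>0\}\subseteq\mathbb R^{n+1}$. If $x\in\ker K$, then $(x,1)\in\operatorname{rec}\widehat K$.*

*Proof.* For $t\ge0$ we have $(sy,s)+t(x,1)=(s+t)(y',1)$ with $y'\in[x,y]\subseteq K$. ∎

Fix $Q\subseteq\mathbb R^d$. For $z\in\mathbb R^d$ and an invertible matrix $S$, put

$$p(z,S)=\mathbb P(z+SZ\in Q),$$

$$a(z,S)=\mathbb E[\mathbf 1_Q(z+SZ)Z],\qquad A(z,S)=\mathbb E[\mathbf 1_Q(z+SZ)(ZZ^T-I)].$$

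Note that $|a(z,S)|\le1$. We also set

$$V(S)=\tfrac12\log\det\big(I+(SS^T)^{-1}\big)\ge0,\qquad N(S)=(I+S^TS)^{-1}.$$

The *stretch* of $S$ by $h$ along a unit vector $e$ is $S_{e,h}=S\big(I+(\exp h-1)ee^T\big)$.

LEMMA 2. *Let $|e|=1$, $h\in\mathbb R$, $a=a(z,S)$ and $A=A(z,S)$. Then:*

(i) $|p(z+hSe,S)-p(z,S)-h\langle a,e\rangle|\le h^2$;

(ii) $|p(z,S_{e,h})-p(z,S)-h\,e^TAe|\le2h^2$;

(iii) $V(S)-V(S_{e,h})\ge h\,e^TN(S)e-h^2$, *if $h\ge0$.*

*Proof.* Put $\xi=\langle Z,e\rangle$.

(i) We have $p(z+hSe,S)=\mathbb E[\mathbf 1_Q(z+SZ)\exp(h\xi-h^2/2)]$. At $h=0$ the first derivative is $\langle a,e\rangle$, and the second has absolute value at most $\mathbb E|\xi^2-1|\le\sqrt2$. Since $z$ is arbitrary, the latter bound holds at every $h$.

(ii) Here the weight is $\exp\big(-h+\xi^2(1-\exp(-2h))/2\big)$. Its first two derivatives at $0$ are $\xi^2-1$ and $(\xi^2-1)^2-2\xi^2$, and the second has absolute mean at most $4$. This bound holds at every $h$, because $(S_{e,h})_{e,h'}=S_{e,h+h'}$.

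(iii) Let $q=e^TN(S)e\in(0,1]$. The determinant formula for a rank-one update gives

$$V(S)-V(S_{e,h})=-\tfrac12\log\big(1-(1-\exp(-2h))q\big)\ge(h-h^2)q\ge hq-h^2.\qquad∎$$

The next lemma says that, along a recession direction, the smoothed indicator cannot have noticeable curvature without having a noticeable positive slope.

LEMMA 3. *Let $|e|=1$, $Se\in\operatorname{rec}Q$, $a=a(z,S)$ and $A=A(z,S)$. Then $\langle a,e\rangle\ge0$ and*

$$|e^TAe|\le\ell\big(\langle a,e\rangle+\varphi(\ell)\big),\quad\forall\ell\ge1.$$

*Proof.* Write $Z=Z'+\xi e$, with $Z'$ orthogonal to $e$ and independent of $\xi$. For fixed $Z'$, the values of $\xi$ with $z+SZ\in Q$ form an upper half-line, with endpoint $t=t(Z')\in[-\infty,+\infty]$. We have

$$\int_t^\infty\xi\varphi(\xi)\,d\xi=\varphi(t),\qquad\int_t^\infty(\xi^2-1)\varphi(\xi)\,d\xi=t\varphi(t),$$

both being zero for infinite $t$. Hence $\langle a,e\rangle=\mathbb E\varphi(t)$ and $e^TAe=\mathbb E[t\varphi(t)]$. Since $t\varphi(t)$ decreases on $[1,\infty)$, we have $|t|\varphi(t)\le\ell\varphi(t)+\ell\varphi(\ell)$ for all $t$. Taking expectations completes the proof. ∎

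PROPOSITION 1. *Let $Q\subseteq\mathbb R^d$, $d\ge3$, be given by a membership oracle. Suppose we know $z,w\in\mathbb R^d$, $\tau\in(0,1]$ and a matrix $S$ with $SS^T\succeq\tau^2I$, such that*

$$p(z,S)-p(z+w,S)\ge1/5.$$

*With $O\big(d^5\log^9(d/(\tau\alpha))\big)$ oracle calls one can compute a vector $\nu$ which, with probability at least $1-\alpha$, satisfies*

$$|\nu|\le4/\tau,\qquad\langle\nu,w\rangle\le-1/10,\qquad\langle\nu,x\rangle\ge-|x|/100,\quad\forall x\in\operatorname{rec}Q.$$

*Proof.* Set

$$\Lambda=C_0\log\frac d{\tau\alpha},\qquad\beta=\frac1{10d\Lambda},\qquad\gamma=\frac\beta{50\Lambda}.$$

If the absolute constant $C_0$ is large enough, then $\Lambda\ge1$, $\varphi(\Lambda)\le\gamma\le1/1000$, and the initial matrix satisfies $V(S)\le d\Lambda$.

*The algorithm.* It maintains $S$ and two points $z_0,z_1$, initially $z$ and $z+w$. For the current state write

$$a_i=a(z_i,S),\quad A_i=A(z_i,S)\quad(i=0,1),\qquad a_2=\int_0^1a\big(z_0+t(z_1-z_0),S\big)\,dt,$$

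$$b=S^{-1}(z_1-z_0),\qquad v=b/|b|.$$

Each iteration uses fresh samples to compute empirical means $\hat a_0,\hat a_1,\hat a_2,\hat A_0,\hat A_1$, where for $\hat a_2$ the parameter $t$ is sampled uniformly. It then performs the first applicable step.

1. If $\langle\hat a_0,v\rangle\ge3\gamma$, replace $z_0$ by $z_0+\gamma Sv$.
2. If $\langle\hat a_1,v\rangle\ge3\gamma$, replace $z_1$ by $z_1-\gamma Sv$.
3. If a unit vector $e$ satisfies $e^T(\hat A_0-\hat A_1+\beta N(S))e\ge8\gamma$, replace $S$ by $S_{e,\gamma}$.
4. Otherwise stop and return $\nu=S^{-T}\bar\nu$, where $\bar\nu=\hat a_0+\hat a_1+\hat a_2-7\gamma v$.

Symmetric Gaussian elimination decides the condition in step 3 and finds $e$. We abort after $\gamma^{-2}$ iterations, or if $b=0$.

*Sampling.* For a fixed unit vector $e$, the variables $\mathbf 1_Q\cdot\langle Z,e\rangle$ and $\mathbf 1_Q\cdot(\langle Z,e\rangle^2-1)$ are subexponential with absolute constants. Apply Bernstein's inequality on a $1/4$-net of the unit sphere with at most $9^d$ points (Vershynin (2018), Sections 2.8 and 4.4). With $C(d+\Lambda)\gamma^{-2}$ samples, all five estimates have error at most $\gamma$, in the Euclidean or operator norm, except with probability $\alpha\gamma^2$. The total number of calls is $O((d+\Lambda)\gamma^{-4})=O(d^5\Lambda^9)$. With probability at least $1-\alpha$ all estimates in the run are this accurate, and we assume so from now on.

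*Progress.* Put

$$J=p(z_0,S)-p(z_1,S),\qquad\Phi=J-\beta V(S).$$

Initially $\Phi\ge1/10$, and always $\Phi\le J\le1$. By Lemma 2(i), steps 1 and 2 increase $\Phi$ by at least $2\gamma^2-\gamma^2$. By Lemma 2(ii) and (iii), step 3 increases it by at least $6\gamma^2-4\gamma^2-\beta\gamma^2\ge\gamma^2$. Thus $J\ge1/10$ throughout.

Integrating the derivative of $p$ along $[z_0,z_1]$ gives

$$\langle a_2,b\rangle=-J\le-1/10.\tag{1}$$

In particular $|b|\ge1/10>\gamma$. Steps 1 and 2 multiply $z_1-z_0$ by $1-\gamma/|b|$, so $z_1-z_0=tw$ with $t\in(0,1]$ at all times. Since each update gains $\gamma^2$, the algorithm reaches step 4 without aborting.

*The output.* Step 3 can only increase $SS^T$, and $|\bar\nu|\le4$. Hence $|\nu|\le4/\tau$. As steps 1 and 2 do not apply, (1) gives

$$t\langle\nu,w\rangle=\langle\bar\nu,b\rangle\le\langle a_2,b\rangle+(3\gamma+3\gamma+\gamma-7\gamma)|b|\le-1/10.$$

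Therefore $\langle\nu,w\rangle\le-1/10$.

Now let $0\ne x\in\operatorname{rec}Q$, and put $u=S^{-1}x$ and $e=u/|u|$. By Lemma 3, $\langle a_i,e\rangle\ge0$ for $i=0,1,2$. Thus

$$\langle\nu,x\rangle=\langle\bar\nu,u\rangle\ge|u|\big(\langle a_0+a_1,e\rangle-10\gamma\big).\tag{2}$$

If $|u|\le|x|$, the right side is at least $-10\gamma|x|\ge-|x|/100$.

If $|u|>|x|$, then $|Se|<1$, and the Cauchy–Schwarz inequality gives $e^TN(S)e\ge(1+|Se|^2)^{-1}\ge1/2$. Since step 3 does not apply,

$$e^T(A_1-A_0)e\ge\beta/2-10\gamma\ge15\Lambda\gamma.$$

By Lemma 3 with $\ell=\Lambda$, the left side is at most $\Lambda(\langle a_0+a_1,e\rangle+2\gamma)$. Hence $\langle a_0+a_1,e\rangle\ge13\gamma$, and (2) gives $\langle\nu,x\rangle\ge0$. ∎

## 3. Membership and Separation

In this section we prove the main result. A contraction towards a kernel point cannot decrease the probability that a random point lies in $K$. We first show that, if a contraction towards $m$ decreases it substantially, then $m$ can be separated from the kernel.

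PROPOSITION 2. *Let $K\subseteq B$ be star-shaped and given by a membership oracle. Let $y_0,m\in2B$ and $\sigma,s\in(0,1/2]$ be known, and suppose that $Y=y_0+\sigma Z$ satisfies*

$$\mathbb P(Y\in K)-\mathbb P\big(m+s(Y-m)\in K\big)\ge1/4.\tag{3}$$

*With $O\big(n^5\log^9(n/(s\sigma\alpha))\big)$ oracle calls one can compute a unit vector $g$ which, with probability at least $1-\alpha$, satisfies*

$$\langle g,m-x\rangle\ge c\,s\sigma/\sqrt n,\quad\forall x\in\ker K.$$

*Proof.* We apply Proposition 1 to $Q=\widehat K$, with

$$z=s(y_0,1),\quad w=(1-s)(m,1),\quad S=\operatorname{diag}(s\sigma,\dots,s\sigma,\tau),\quad\tau=c_1s\sigma/\sqrt n,$$

where $c_1\le1$ is a small absolute constant. Let $\zeta$ be a standard normal variable independent of $Y$, and put $Y'=m+s(Y-m)$. Then

$$p(z,S)=\mathbb P(\lambda_0>0,\ Y/\lambda_0\in K),\qquad\lambda_0=1+\tau\zeta/s,$$

$$p(z+w,S)=\mathbb P(\lambda_1>0,\ Y'/\lambda_1\in K),\qquad\lambda_1=1+\tau\zeta.$$

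Let $G$ be Gaussian with mean $y\in2B$ and covariance $t^2I$, where $t\le1$. For $\lambda>0$, the relative entropy of $G/\lambda$ with respect to $G$ is

$$\frac n2(\lambda^{-2}-1+2\log\lambda)+\frac{|y|^2(\lambda^{-1}-1)^2}{2t^2}.$$

By Pinsker's inequality, for $|\lambda-1|\le1/2$ the probabilities that $G/\lambda$ and $G$ lie in $K$ differ by at most $C|\lambda-1|\sqrt n/t$. For all other real $\lambda$ this bound exceeds $1$, if $C\ge2$.

Apply this conditionally on $\zeta$, with $t=\sigma$ for $Y$ and $t=s\sigma$ for $Y'$. It shows that $p(z,S)$ and $p(z+w,S)$ differ from the two probabilities in (3) by at most $Cc_1\le1/40$. So the hypothesis of Proposition 1 holds.

Let $\nu=(\nu',\nu_{n+1})$ be the output and let $x\in\ker K$. By Lemma 1, the vector $\hat x=(1-s)(x,1)$ lies in $\operatorname{rec}Q$, and $|\hat x|\le\sqrt2$. Hence

$$(1-s)\langle\nu',x-m\rangle=\langle\nu,\hat x-w\rangle\ge\frac1{10}-\frac{\sqrt2}{100}\ge\frac1{20}.$$

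Since $|\nu'|\le4/\tau$, the vector $g=-\nu'/|\nu'|$ satisfies $\langle g,m-x\rangle\ge\tau/80$. ∎

From now on we make the following assumption. The outer ball is normalized by translation and scaling.

**(A)** $K$ is star-shaped and is given by a membership oracle, and $x_0+rB\subseteq K\subseteq B$ for a known point $x_0$ and a known $r>0$.

The ball $x_0+rB$ need not meet $\ker K$.

THEOREM 1. *Assume (A), and let $m\in\mathbb R^n$ and $\varepsilon\in(0,1)$. There is a randomized algorithm that makes $O\big(n^5\log^9(n/(r\varepsilon\alpha))\big)$ membership calls and, with probability at least $1-\alpha$, returns one of the following:*

(i) *a point $y\in K$ with $|y-m|\le\varepsilon$;*

(ii) *a unit vector $g$ with $\langle g,m-x\rangle\ge cr\varepsilon/n$ for all $x\in\ker K$.*

*Proof.* If $|m|>2$, return $g=m/|m|$. Otherwise put

$$s=\varepsilon/3,\qquad\sigma=\frac r{10\sqrt n},\qquad X=x_0+\sigma Z,\qquad X_m=m+s(X-m).$$

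By Markov's inequality, the event $E=\{X\in x_0+rB\}$ has probability at least $0.99$. On $E$ we have $X\in K$, $X_m\in2B$ and $|X_m-m|\le3s$. With $O(\log(1/\alpha))$ samples, estimate

$$q(m)=\mathbb P\big(E\cap\{X_m\in K\}\big)$$

to within $0.05$, with failure probability at most $\alpha/2$.

If the empirical frequency is at least $0.65$, then $q(m)\ge0.6$. We *accept* $m$ and return as $y=y(m)$ one of the successful samples $X_m$.

Otherwise $q(m)\le0.7$, so $\mathbb P(X\in K)-\mathbb P(X_m\in K)\ge0.99-0.71>1/4$. Proposition 2, applied with failure probability $\alpha/2$, gives (ii). ∎

REMARK 1. If $K$ is closed and $y$ is a nearest point of $K$ to $m$, then $\langle m-y,x-y\rangle\le0$ for all $x\in\ker K$, because $[y,x]\subseteq K$. This is the first-order counterpart of Lemma 1 in Crespi, Ginchev and Rocca (2005), by which $\operatorname{dist}(\cdot,K)$ increases along the rays from every kernel point. Theorem 1 obtains a separating vector without finding a nearest point.

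## 4. Minty Variational Inequalities and Cutting Planes

In this section we combine Theorem 1 with a cutting plane method. The notation $\widetilde O$ hides a fixed power of $\log(nL/(r\varepsilon\alpha))$, where $L=1$ if the statement has no parameter $L$. When a subroutine is called several times, we divide $\alpha$ equally among the calls.

The following lemma is standard. The weights in it form an accuracy certificate in the sense of Nemirovski, Onn and Rothblum (2010).

LEMMA 4. *Let $\rho\in(0,1)$. There is a deterministic method that chooses points $m_1,\dots,m_T$, with $T=O(n\log(n/\rho))$, receives after each choice an arbitrary vector $g_k$ with $0<|g_k|\le1$, and then computes a probability vector $\lambda$ such that*

$$\sum_k\lambda_k\langle g_k,m_k-x\rangle<\rho,\quad\forall x\in B.$$

*Proof.* After $O(n\log(n/\rho))$ steps, the method of Vaidya (1996) guarantees that the set

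$$\{x\in[-2,2]^n:\langle g_k,m_k-x\rangle\ge0,\ \forall k\}$$

contains no ball of radius $\rho/2$. Hence $\max_{x\in B}\min_k\langle g_k,m_k-x\rangle\le\rho/2$. By the minimax theorem, the explicit convex function

$$\lambda\mapsto\sum_k\lambda_k\langle g_k,m_k\rangle+\Big|\sum_k\lambda_kg_k\Big|$$

has minimum at most $\rho/2$ on the simplex. We may assume $|\langle g_k,m_k\rangle|\le2$, since an index with a value above $2$ can be dropped and an index with a value below $-2$ suffices by itself. The ellipsoid method then minimizes this function to accuracy $\rho/4$ in polynomial time. ∎

THEOREM 2. *Assume (A), let $F:K\to B$ be any map given by an oracle, and let $\varepsilon\in(0,1)$. With $\widetilde O(n^6)$ membership calls and $\widetilde O(n)$ evaluations of $F$, one can compute points $y_k\in K$ and a probability vector $\lambda$ such that, with probability at least $1-\alpha$,*

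$$\sum_k\lambda_k\langle F(y_k),y_k-x\rangle\le\varepsilon,\quad\forall x\in\ker K.\tag{4}$$

*Proof.* Let $\rho\le\varepsilon/2$ be the margin in Theorem 1(ii) for accuracy $\varepsilon/2$. Run the method of Lemma 4 and apply Theorem 1 at each $m_k$. If it returns a vector, take that vector as $g_k$. If it returns a point $y_k$, call the index $k$ productive and take $g_k=F(y_k)$. Should $F(y_k)=0$, this point alone satisfies (4), and we stop.

Let $x\in\ker K$. Every nonproductive index has $\langle g_k,m_k-x\rangle\ge\rho$, while the weighted average over all indices is below $\rho$. So the productive indices have positive total weight, and the weighted average over them is below $\rho$. Normalize their weights. Replacing $m_k$ by $y_k$ changes each term by at most $\varepsilon/2$, which proves (4). ∎

COROLLARY 1. *Assume (A). Let $f$ be convex on $B$, with an oracle for its values and for subgradients of norm at most $L$, $L\ge1$, at the points of $K$. For $\varepsilon\in(0,1)$, with $\widetilde O(n^6)$ oracle calls one can compute $y\in K$ such that, with probability at least $1-\alpha$,*

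$$f(y)\le\inf_{\ker K}f+\varepsilon.$$

*In particular, $y$ solves $P(f,K)$ to accuracy $\varepsilon$ if this problem has a solution in $\ker K$.*

*Proof.* Apply Theorem 2, with accuracy $\varepsilon/L$, to the subgradients divided by $L$. By convexity, $\sum_k\lambda_kf(y_k)\le f(x)+\varepsilon$ for all $x\in\ker K$. Return the best $y_k$. ∎

The point in Corollary 1 lies in $K$ and is compared with $\ker K$. The next example shows that both sets are needed in the statement.

EXAMPLE 1. Let $K=\frac12B\cup(B\cap\Delta)$, where $\Delta$ is a line with uniformly random direction through a uniformly random point of $\frac12B$. Then $\ker K=\frac12B\cap\Delta$. Any fixed point lies on $\Delta$ with probability zero. So an algorithm making finitely many queries almost surely behaves as it does on $\frac12B$, and its output is independent of $\Delta$. It cannot approximate $\min_Kx_n$, $\min_{\ker K}x_n$, or a point of $\ker K$ to arbitrary accuracy.

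For convex sets a deterministic polynomial algorithm exists. For star-shaped sets it does not.

PROPOSITION 3. *Let $f(x)=x_n$, $x_0=0$ and $r=1/24$. For every deterministic algorithm making fewer than $2^{n-1}-1$ membership calls, there is a compact set $K$ satisfying (A) such that Minty VI$(f',K)$ has a solution in $\ker K$, and the output is either infeasible or has value at least $\min_Kf+1/4$.*

*Proof.* Count the output as one more query, and answer all queries according to $\{x\in B:x_n\ge-1/4\}$. For $x^*$ in the disc $D=\{(p,-1/2):p\in\mathbb R^{n-1},\ |p|\le1/2\}$, define

$$K=\operatorname{conv}(rB\cup\{x^*\})\cup\bigcup_y[y,x^*],$$

where $y$ runs over the queries answered positively. Then $K\subseteq B$ is compact, and $x^*\in\ker K$ minimizes $f$ over $K$. As $f$ is linear, $x^*$ solves the Minty inequality. It remains to choose $x^*$ so that $K$ contains no query $q$ with $q_n<-1/4$.

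If such a $q$ lies in the convex hull, then $|q-tx^*|\le r$ for some $t\in[0,1]$. The last coordinate gives $|t+2q_n|\le2r$. Hence $|q+2q_nx^*|\le3r$, and $|x^*+q/(2q_n)|<6r=1/4$. So $q$ excludes at most a fraction $2^{-(n-1)}$ of $D$. Each condition $q\in[y,x^*]$ excludes at most one further point of $D$. Since there are fewer than $2^{n-1}$ queries, a suitable $x^*$ exists. ∎

Recall that $f$ is star-convex at a minimizer $x^*$ if $f((1-t)x^*+ty)\le(1-t)f(x^*)+tf(y)$ for all $y$ and all $t\in(0,1]$. For exact evaluations, the next result removes from the theorem of Lee and Valiant (2016) the assumption that $f$ is finite and bounded on a ball containing $x^*$.

COROLLARY 2. *Let $f:B\to\mathbb R\cup\{+\infty\}$ be star-convex at a minimizer $x^*$. Suppose we know $L\ge1$ and a ball $x_0+rB\subseteq B$ such that $f(x^*)\ge-L$ and $f\le L$ on that ball. For $\varepsilon\in(0,1)$, with $\widetilde O(n^6)$ evaluations of $f$ one can compute $y$ such that $f(y)\le f(x^*)+\varepsilon$ with probability at least $1-\alpha$.*

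*Proof.* The set $\{(x/2,\,t/(4L)):x\in B,\ f(x)\le t\le2L\}$ lies in the unit ball of $\mathbb R^{n+1}$. It contains the ball of radius $\min(r/2,1/8)$ about $(x_0/2,3/8)$, and its kernel contains $(x^*/2,f(x^*)/(4L))$. Apply Corollary 1 to the last coordinate, with accuracy $\varepsilon/(4L)$. ∎

We turn to operators without a primitive. For convex $K$ we have $\ker K=K$, and the next theorem is then a randomized form of the result of Anagnostides et al. (2025). The cut in its proof is a proximal one; compare Soleymani, Farina and Jaillet (2026).

THEOREM 3. *Assume (A). Let $F:K\to B$ be $L$-Lipschitz, with $L\ge1$ known, and suppose that Minty VI$(F,K)$ has a solution $x^*\in\ker K$. For $\varepsilon\in(0,1)$, with $\widetilde O(n^7)$ oracle calls one can compute $y\in K$ such that, with probability at least $1-\alpha$,*

$$\langle F(y),x-y\rangle\ge-\varepsilon,\quad\forall x\in\ker K.$$

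*Proof.* Put $\delta=\varepsilon/(9L)$ and run the method of Lemma 4 with $\rho=\delta^2/6$. At a point $m$ with $|m|>2$, answer $g=m/|m|$. At a point $m\in2B$, apply Theorem 2 to $y\mapsto(F(y)+y-m)/4$, with accuracy $\delta^2/8$. This gives

$$\sum_k\lambda_k\langle F(y_k)+y_k-m,\ y_k-x\rangle\le\delta^2/2,\quad\forall x\in\ker K.\tag{5}$$

Let $\bar y=\sum_k\lambda_ky_k$ and $W=\sum_k\lambda_k|y_k-m|^2$.

Suppose $W\ge\delta^2$. Taking $x=x^*$ in (5) and using the Minty inequality, we get $\langle\bar y-m,x^*-m\rangle\ge W-\delta^2/2\ge\delta^2/2$. We answer $g=(m-\bar y)/3$.

Every answer given satisfies $|g|\le1$ and $\langle g,m-x^*\rangle\ge\rho$. By Lemma 4 this cannot happen at all $T$ steps, so at some step $W<\delta^2$. At that step let $y$ be the point $y_k$ nearest to $m$. Then $\sum_k\lambda_k|y_k-m|\le\delta$ and $\sum_k\lambda_k|y_k-y|\le2\delta$. For $x\in\ker K$, the function $y'\mapsto\langle F(y'),y'-x\rangle$ is $3L$-Lipschitz on $K$. Hence (5) gives

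$$\langle F(y),y-x\rangle\le\delta^2/2+2\delta+6L\delta\le\varepsilon.\qquad∎$$

## 5. IAR Functions and Quantitative Well-posedness

In this section we solve $P(f,K)$ from function values when both the objective and the feasible set are nonconvex.

DEFINITION 2. Let $x^*\in\ker K$. A function $f:K\to\mathbb R$ is increasing along rays at $x^*$, written $f\in\mathrm{IAR}(K,x^*)$, if $t\mapsto f(x^*+t(y-x^*))$ is nondecreasing on $[0,1]$ for every $y\in K$.

In that case $x^*$ minimizes $f$ over $K$ and lies in the kernel of every nonempty sublevel set. If also $K$ is closed, $f$ is lower semicontinuous and the minimizer is unique, then $P(f,K)$ is Tykhonov well-posed (Crespi, Ginchev and Rocca (2005), Corollary 4). This alone does not make it tractable.

EXAMPLE 2. Let $K=B$ and $f(x)=\min(|x-x^*|,1/4)$, with $x^*$ uniformly distributed in $\frac12B$. Then $f\in\mathrm{IAR}(K,x^*)$ and the problem is Tykhonov well-posed. A fixed query returns a value below $1/4$ with probability at most $2^{-n}$. So exponentially many evaluations are needed to find such a value with constant probability.

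Some modulus of increase is therefore necessary. We show that it enters the complexity only through a logarithm. Put

$$\kappa=\frac1{10n^2},\qquad H(y)=(1-\kappa)y+\kappa x^*.$$

THEOREM 4. *Assume (A), and let $f\in\mathrm{IAR}(K,x^*)$ for an unknown $x^*\in\ker K$. Let $\varepsilon>0$, and suppose we know $\omega>0$ and $\eta\in(0,1]$ such that:*

(i) *$f(H(y))\le f(y)-\omega$ whenever $y\in K$ and $f(y)>f(x^*)+\varepsilon$;*

(ii) *$|f(y)-f(y')|\le\omega/10$ whenever $y,y'\in K$ and $|y-y'|\le\eta$.*

*With $O\big(n^7\log^{10}(n/(r\eta\alpha))\big)$ membership calls and evaluations of $f$ at points of $K$, one can compute $y\in K$ such that $f(y)\le\min_Kf+\varepsilon$ with probability at least $1-\alpha$.*

*Proof.* We test points by the procedure in the proof of Theorem 1, with $s=\eta/8$, and we keep its notation. Let $\rho=c_2r\eta^2/n$, with $c_2$ a small absolute constant. A *cut at $m$* is a unit vector $g$ with $\langle g,m-x^*\rangle\ge\rho$. A test at $m$ either gives a cut, or accepts $m$ and gives $y(m)\in K$ with $|y(m)-m|\le3s$.

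*Cuts from two accepted points.* Suppose that $m^-$ and $m^+$ are accepted and that

$$f(y(m^+))>f(y(m^-))+\omega/5.\tag{6}$$

Consider $K'=\{y\in K:f(y)\le f(y(m^-))+\omega/10\}$. We can test membership in $K'$, and $x^*\in\ker K'$. The Gaussian vector $Y=X_{m^-}$ has mean in $2B$ and covariance $(s\sigma)^2I$.

With probability at least $q(m^-)\ge0.6$, the point $Y$ lies in $K$ and within $6s$ of $y(m^-)$. By (ii) it then lies in $K'$. On the event $E$, the point $m^++s(Y-m^+)$ lies within $4s$ of $m^+$, hence within $7s$ of $y(m^+)$. By (ii) and (6) it then lies outside $K'$. So Proposition 2 applies to $K'$ and gives a cut at $m^+$.

*The algorithm.* We maintain an ellipsoid $\mathcal E$, initially $2B$. Write $\mathcal E(t)$ for its image under the homothety with ratio $t$ about its centre. We use the shallow-cut update (Grötschel, Lovász and Schrijver (1988), Section 3.3): if $m\in\mathcal E(1/(2n))$ and $g\ne0$, one can compute an ellipsoid that contains $\{x\in\mathcal E:\langle g,m-x\rangle\ge0\}$ and has volume at most $\exp(-c/n)\operatorname{vol}\mathcal E$.

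In each round we test the centre $m'$ of $\mathcal E$, and then a uniformly random point $m\in\mathcal E(1/(2n))$. If a test gives a cut, we update $\mathcal E$. If both points are accepted and $|f(y(m))-f(y(m'))|>\omega/5$, we compute a cut as above and update $\mathcal E$. At the end we return the best feasible point evaluated.

As long as no subroutine fails, $\mathcal E$ contains $x^*+\rho B$. So there are at most $T_0=O(n^2\log(1/\rho))$ updates.

*A round succeeds with probability at least $1/3$.* Call a round successful if it gives a cut or an $\varepsilon$-optimal point. Condition on the past and on the test at $m'$. We may suppose that $x^*\in\mathcal E$ and that $m'$ was accepted. Let $U$ be the set of $m\in\mathcal E(1/(2n))$ for which there is a point $y\in K$ with

$$|y-m|<4s,\qquad f(y)>f(x^*)+\varepsilon,\qquad|f(y)-f(y(m'))|\le\omega/5.$$

This set is relatively open. If $m\notin U$ and no subroutine fails, the round is successful.

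We claim that $U$ and $H(U)$ are disjoint. Otherwise there are $m\in U$ and $H(m)\in U$, with corresponding points $y$ and $y''$. Then $H(y)\in K$ and $|H(y)-y''|<8s=\eta$. By (i) and (ii), $f(y'')\le f(y)-9\omega/10$. This contradicts $|f(y)-f(y'')|\le2\omega/5$.

Since $x^*\in\mathcal E$, both $U$ and $H(U)$ lie in $\mathcal E(1/(2n)+\kappa)$. Comparing volumes,

$$\mathbb P(m\in U)\le\frac{(1+2n\kappa)^n}{1+(1-\kappa)^n}\le\frac{\exp(1/5)}{1.95}<\frac23.$$

*Conclusion.* Run $C(T_0+\log(1/\alpha))$ rounds, with total failure probability $\alpha/2$ for the subroutines. By comparison with a binomial variable, with probability at least $1-\alpha$ no subroutine fails and more than $T_0$ rounds are successful. One of them then gives an $\varepsilon$-optimal point. Each round uses $O\big(n^5\log^9(n/(r\eta\alpha))\big)$ calls. ∎

REMARK 2. If $K$ is compact and $f$ is continuous and strictly increasing along the rays from $x^*$, then by compactness suitable $\omega$ and $\eta$ exist for every $\varepsilon$. If $f$ is $L$-Lipschitz on $K$, one can take $\eta=\min(1,\omega/(10L))$. The cost is then polynomial in $n$ and $\log(2+L/(r\omega\alpha))$.

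The last result gives two classes for which $\omega$ is explicit. The second consists of the quasar-convex functions (Hinder, Sidford and Sohoni (2020)), with the defining inequality written in integrated form.

COROLLARY 3. *Assume (A), let $f$ be $L$-Lipschitz on $K$ with $L\ge1$ known, and let $\varepsilon\in(0,1)$. In each of the following cases $P(f,K)$ can be solved to accuracy $\varepsilon$, with probability at least $1-\alpha$, from membership calls and values of $f$.*

(i) *$f$ is a polynomial of degree at most a known $k$, and Minty VI$(f',K)$ has a solution in $\ker K$. The cost is polynomial in $n$, $k$ and $\log(L/(r\varepsilon\alpha))$.*

(ii) *For a known $\theta\in(0,1]$ and some minimizer $x^*\in\ker K$,*

$$f(x^*+t(y-x^*))-f(x^*)\le t^\theta\big(f(y)-f(x^*)\big),\quad\forall y\in K,\ t\in[0,1].$$

*The cost is polynomial in $n$ and $\log(L/(\theta r\varepsilon\alpha))$.*

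*Proof.* (i) Let $x^*\in\ker K$ be the solution. The Minty inequality on the segments $[x^*,y]$ gives $f\in\mathrm{IAR}(K,x^*)$, as in Crespi, Ginchev and Rocca (2005), Corollary 2. For $y\in K$, the polynomial $\psi(t)=f(y)-f(x^*+t(y-x^*))$ satisfies $0\le\psi\le\psi(1-\kappa)$ on $[1-\kappa,1]$. Chebyshev's bound on the growth of a polynomial outside an interval gives $\psi(0)\le(4/\kappa)^k\psi(1-\kappa)$. So Theorem 4 applies with $\omega=\varepsilon(\kappa/4)^k$.

(ii) The inequality, applied at each point of a segment $[x^*,y]$, gives $f\in\mathrm{IAR}(K,x^*)$. Since $1-(1-\kappa)^\theta\ge\theta\kappa$, Theorem 4 applies with $\omega=\theta\kappa\varepsilon$.

In both cases $\eta$ is chosen as in Remark 2. ∎
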